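# A Short Proof of the Exact Quadratic Error of the Kernel Conditional Hazard Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the mean squared error expansion that Belkhir, Rabhi and Soltani stated for the kernel conditional hazard estimator with independent observations and a functional covariate. Their statement is false as printed, so we prove a corrected one. We use their concentration and smoothness conditions, with the uniformity needed in their calculations made explicit. The expansion then holds for the estimator capped at the reciprocal of the response bandwidth. For the uncapped estimator it holds under one further moment condition. When the small ball probabilities tend to zero, that condition is necessary up to the value of a constant. The proof reduces the error to a single centred sum, and it also gives asymptotic normality.

**Keywords:** Asymptotic normality, conditional hazard function, functional data, mean squared error, ratio estimator, small ball probability.

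## 1 Introduction

A hazard rate is a density divided by a survival function, and it is natural to estimate it by a quotient of two kernel estimators, as Watson and Leadbetter [11] did. Ferraty, Rabhi and Vieu [7] studied this construction when the covariate is a curve or another infinite-dimensional object. To choose the bandwidths one needs the leading constants of the quadratic error. Formulas for that error were given by Rabhi *et al.* [10], by Belkhir, Rabhi and Soltani [1] and, for a local linear variant, by Merouan *et al.* [8].

The difficulty is the random denominator. The usual method, due to Collomb [4] and applied to functional regression by Ferraty, Mas and Vieu [6], expands its reciprocal and evaluates variances and covariances one at a time. In [1] this is done separately for the conditional density and the conditional distribution function, through two lemmas and seven corollaries. The step to the hazard rate is then an inequality that still contains a random denominator. Other authors change the error criterion to avoid a vanishing denominator; see the account in [9].

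The closest work in method is that of Doukhan and Lang [5]. They centre a ratio at the ratio of the expectations, view it as a weighted mean, and bound that mean by its largest term. We use all three ideas. Their $L^2$ bound needs a moment of order greater than two for the averaged terms. Here a second moment suffices, and it may grow exponentially. The linearization we use is the classical one for ratio estimators in survey sampling [3].

Our purpose is to prove the main result of [1], Theorem 3.1, by treating the hazard estimator as one ratio. The proof has one bias calculation, one variance calculation and one Chernoff bound. It needs no covariance and no separate analysis of the density and distribution estimators.

The printed theorem cannot be proved literally. Its formula needs corrections, and its hypotheses allow the mean squared error to be infinite. Section 3.1 lists our changes, and Section 4 shows that the two substantive changes to the hypotheses cannot be omitted. As in [1], the rates depend on the small ball probability

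$$\phi_x(r)=\mathbb P(X\in B(x,r)),\qquad B(x,r)=\{z:\|z-x\|<r\}.$$

## 2 General notations and conditions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ takes values in a semi-normed space $\mathscr F$ and $Y$ is real. Given $X=z$, the response has density $f(z,\cdot)$ and distribution function $F(z,\cdot)$. Fix $(x,y)$ and a neighbourhood $N_x$ of $x$, and put

$$S=1-F(x,y),\qquad h=f(x,y)/S,\qquad \mathbb B=B(0,1).$$

Let $K$ be a kernel, $H$ a distribution function with density $H'$, and $h_K,h_H$ two bandwidths. Set

$$K_i=K\Big(\frac{\|x-X_i\|}{h_K}\Big),\quad t_i=\frac{y-Y_i}{h_H},\quad U_i=\frac{K_iH'(t_i)}{h_H},\quad V_i=K_i\,(1-H(t_i)).$$

After cancelling $\sum K_i$, the estimator $\widehat f/(1-\widehat F)$ of [1] becomes

$$\widehat h=\frac{\sum_{i=1}^nU_i}{\sum_{i=1}^nV_i},\qquad \text{with } 0/0=0.$$

Let $\lambda=H'/(1-H)$ be the hazard rate of the kernel, with $\lambda=0$ where $H=1$, and let $\rho_i=\lambda(t_i)/h_H$. Since $H'=0$ almost everywhere on $\{H=1\}$, we have $U_i=\rho_iV_i$ almost surely. Hence

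$$\widehat h\ \text{ is zero or a weighted mean of those }\rho_i\text{ for which }X_i\in B(x,h_K). \tag{1}$$

We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$ and $C$ for constants independent of $n$. We also put

$$\phi_n=\phi_x(h_K),\qquad N=n\phi_n,\qquad s_n=(Nh_H)^{-1/2},\qquad b_n=h_H^2+h_K.$$

## 3 Asymptotic properties

We use the following assumptions.

**(A1)** For small $r$, $\phi_x(r)>0$ and $(x-X)/r$ has a density $w(r,x,\cdot)$ with respect to a measure $\mu$. For every $v\in\mathbb B$, $w(r,x,v)/\phi_x(r)\to g(x,v)$ as $r\to0$, where $\int_{\mathbb B}g(x,v)\,d\mu(v)=1$.

**(A2)** $K$ is measurable, $0<K\le1$ on $[0,1)$, and $K=0$ elsewhere.

**(A3)** $H'$ is a bounded symmetric probability density with $\int t^2H'(t)\,dt<\infty$.

**(A4)** $h_K\to0$, $h_H\to0$ and $nh_H\phi_x(h_K)\to\infty$.

**(A5)** $f$ is bounded on $N_x\times\mathbb R$, both $f$ and $F$ are continuous at $(x,y)$, and $S>0$.

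**(A6)** For $\psi\in\{f,F\}$, the map $\psi(\cdot,y)$ has a Gâteaux derivative $D_x\psi$ at $x$, and $|\psi(z,y)-\psi(x,y)|\le C\|z-x\|$ on $N_x$. The derivative $\partial_y^2\psi$ exists near $(x,y)$ and is jointly continuous at $(x,y)$.

For $j=1,2$, let $\beta_j=\int_{\mathbb B}K^j(\|v\|)g(x,v)\,d\mu(v)>0$. The last assumption is needed only for the moments of the uncapped estimator.

**(A7)** The quantity $m_n=\mathbb E[\rho_1^2\mid X_1\in B(x,h_K)]$ satisfies $\limsup N^{-1}\log m_n<\beta_1S/8$.

### 3.1 Remarks on the assumptions

**Remark 3.1.** Assumptions (A1)–(A6) correspond to (H1)–(H6) and the class $C_B^2$ of [1]. The normalizations $K\le1$ and $\int_{\mathbb B}g\,d\mu=1$ cost nothing. We read the bounded conditional density of [1] as bounded uniformly near $x$. The Lipschitz bound in (A6) follows from the mean value theorem when the derivative is bounded near $x$.

We also state three things that the calculations of [1] use tacitly:

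- The bandwidth $h_H$ tends to zero.
- The remainder in (H1) may be integrated over $\mathbb B$, as in equation (11) and Section 4 of [1]. This gives (A1).
- The Taylor expansion in $y$ is uniform near $x$. The joint continuity in (A6) provides this.

We do not need differentiability of $K$, the limit $\beta^x$ in (H4), Hölder conditions beyond (A6), or differentiability of $\partial_y^2\psi$ in $x$.

**Remark 3.2.** By (A4), $N\to\infty$ and $h_H^{-1}\le N$ for large $n$. So (A7) holds whenever $m_n$ is bounded by a power of $h_H^{-1}$. This covers every kernel with bounded $\lambda$, such as the logistic and Laplace kernels. For the Gaussian kernel, $\lambda(t)\le C(1+t_+)$. Hence (A7) holds if $\mathbb E[(y-Y)_+^2\mid X=z]$ is bounded near $x$, and in particular whenever $Y\ge0$.

For $\psi\in\{f,F\}$ define

$$B_H^\psi=\frac12\,\partial_y^2\psi(x,y)\int t^2H'(t)\,dt,\qquad B_K^\psi=-\frac1{\beta_1}\int_{\mathbb B}K(\|v\|)\,D_x\psi[v]\,g(x,v)\,d\mu(v),$$

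and put

$$B_n=\frac{(B_H^f+hB_H^F)\,h_H^2+(B_K^f+hB_K^F)\,h_K}{S},\qquad \sigma^2=\frac{\beta_2\,h}{\beta_1^2\,S}\int H'(t)^2\,dt.$$

**Theorem 3.1.** *Assume (A1)–(A6). The expansion*

$$\mathbb E(h^*-h)^2=B_n^2+\frac{\sigma^2}{nh_H\phi_x(h_K)}+o(h_H^4)+o(h_K^2)+o\Big(\frac1{nh_H\phi_x(h_K)}\Big) \tag{2}$$

*holds*

*(i) for $h^*=\widehat h$, if (A7) is also satisfied;*

*(ii) for $h^*=\min(\widehat h,h_H^{-1})$, with no further assumption.*

**Remark 3.3.** Formula (2) corrects the one printed in [1] in four places.

- The bias is squared, and its remainders change accordingly.
- The terms $hB^F$ carry a plus sign and $B_K^\psi$ carries a minus sign, in agreement with equations (6) and (12) of [1].
- The divergent integral $\int t^2H$ in $B_H^F$ is replaced by $\int t^2H'$.
- The variance contains the factor $\int H'^2$, as it does in Lemma 3.1 of [1].

**Proof.** Put $\nu_n=\mathbb EV_1$ and $\theta_n=\mathbb EU_1/\nu_n$, and define

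$$T_n=\frac1{n\nu_ns_n}\sum_{i=1}^n(U_i-\theta_nV_i),\qquad D_n=\frac1{n\nu_n}\sum_{i=1}^nV_i,\qquad A_n=\{D_n<1/2\}.$$

Then $T_n$ is centred, $\mathbb ED_n=1$, and

$$\widehat h-\theta_n=s_nT_n/D_n\qquad\text{on }A_n^c. \tag{3}$$

We use Lemmas 3.1–3.3 below to show that

$$h^*-h=(\theta_n-h)+s_nT_n+R_n,\qquad \|R_n\|_2=o(s_n). \tag{4}$$

In case (i), Lemma 3.2 reduces (4) to showing that $\mathbb E[(h^*-\theta_n)^2\mathbf 1_{A_n}]=o(s_n^2)$. For large $n$ we have $s_n^{-2}\le N$, so Lemma 3.3 gives

$$s_n^{-2}\,\mathbb E[(h^*-\theta_n)^2\mathbf 1_{A_n}]\le2N(Nm_n+\theta_n^2)\,e^{1-n\nu_n/8}.$$

This tends to zero by (A7), because $n\nu_n\sim\beta_1SN$ and $\theta_n\to h$ by Lemma 3.1.

In case (ii), $0\le h^*\le N$ for large $n$, so the same bound holds with $N^2$ in place of $Nm_n$. It remains to control the effect of the cap on $A_n^c$. Once $h_H^{-1}\ge\theta_n+1$, (3) gives

$$0\le\widehat h-h^*\le(\widehat h-\theta_n)^2\le4s_n^2T_n^2\qquad\text{on }A_n^c.$$

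The right side has $L^2$ norm $O(s_n^2)$ by Lemma 3.2. So (4) holds in both cases.

Since $T_n$ is centred, Lemmas 3.1 and 3.2 give

$$\|(\theta_n-h)+s_nT_n\|_2^2=(\theta_n-h)^2+s_n^2\,\mathbb ET_n^2=B_n^2+\sigma^2s_n^2+o(b_n^2+s_n^2).$$

Adding $R_n$ changes this squared norm by $o((b_n+s_n)s_n)$, which proves (2). $\square$

The following lemmas assume (A1)–(A6).

**Lemma 3.1.** *We have*

$$\frac{\nu_n}{\phi_n}\to\beta_1S,\qquad \frac{h_H\,\mathbb EU_1^2}{\phi_n}\to\beta_2f(x,y)\int H'^2,\qquad \theta_n=h+B_n+o(b_n).$$

**Lemma 3.2.** *We have $\mathbb ET_n^2\to\sigma^2$, $\mathbb ET_n^4=O(1)$, and*

$$\big\|s_n^{-1}(\widehat h-\theta_n)\mathbf 1_{A_n^c}-T_n\big\|_2\to0.$$

**Lemma 3.3.** *We have $\mathbb P(A_n)\le e^{1-n\nu_n/8}$ and $\mathbb E[\widehat h^2\mathbf 1_{A_n}]\le Nm_n\,e^{1-n\nu_n/8}$.*

**Proof of Lemma 3.1.** The probability densities $w(h_K,x,\cdot)/\phi_n$ on $\mathbb B$ converge pointwise to the probability density $g(x,\cdot)$. By Scheffé's lemma [2], they therefore converge in $L^1(\mu)$. Suppose that functions $G_n$ are uniformly bounded on $B(x,h_K)$ and that $G_n(x-h_Kv)\to G(v)$ for each $v\in\mathbb B$. Dominated convergence then gives

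$$\frac{\mathbb E[K_1^jG_n(X_1)]}{\phi_n}\to\int_{\mathbb B}K^j(\|v\|)\,G(v)\,g(x,v)\,d\mu(v),\qquad j=1,2. \tag{5}$$

A change of variable and Fubini's theorem give, for $j=1,2$,

$$\mathbb E[h_H^{-1}H'(t_1)^j\mid X_1=z]=\int H'(t)^jf(z,y-h_Ht)\,dt,$$

$$\mathbb E[H(t_1)\mid X_1=z]=\int H'(t)F(z,y-h_Ht)\,dt.$$

The first two assertions follow from these formulas, (A5) and (5).

For the third, consider the single function $q=f-h\,(1-F)$, where $h$ is the fixed number $f(x,y)/S$. It satisfies $q(x,y)=0$. Let

$$\Delta(z,a)=\frac{q(z,y+a)+q(z,y-a)-2q(z,y)}{a^2},\qquad a\ne0.$$

By the symmetry of $H'$,

$$\begin{aligned}\nu_n(\theta_n-h)&=\mathbb E\Big[K_1\int H'(t)\,q(X_1,y-h_Ht)\,dt\Big]\\&=h_K\,\mathbb E\Big[K_1\frac{q(X_1,y)}{h_K}\Big]+\frac{h_H^2}2\,\mathbb E\Big[K_1\int t^2H'(t)\,\Delta(X_1,h_Ht)\,dt\Big].\end{aligned}$$

By (A6), $q(x-h_Kv,y)/h_K$ is uniformly bounded on $\mathbb B$ and tends to $-D_xq[v]$.

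Choose $\delta>0$ so that $\partial_y^2q$ is bounded on $B(x,\delta)\times[y-\delta,y+\delta]$ and $B(x,\delta)\subset N_x$, and let $z\in B(x,\delta)$. If $|a|\le\delta$, then $\Delta(z,a)=\partial_y^2q(z,u)$ for some $u$ with $|u-y|\le|a|$. If $|a|>\delta$, then $|\Delta(z,a)|\le C/\delta^2$ by (A5). Thus $\Delta$ is bounded, and it tends to $\partial_y^2q(x,y)$ as $(z,a)\to(x,0)$.

Apply (5) to both expectations and divide by $\nu_n\sim\beta_1S\phi_n$. Since the derivatives of $q$ are those of $f+hF$, the result is $\theta_n-h=B_n+o(b_n)$. $\square$

**Proof of Lemma 3.2.** Write $T_n=\sum\xi_i$ with $\xi_i=(U_i-\theta_nV_i)/(n\nu_ns_n)$. These variables are independent and centred. By Lemma 3.1, $\theta_n$ is bounded and $n\nu_ns_n\sim\beta_1S(N/h_H)^{1/2}$. Since $|U_i-\theta_nV_i|\le C/h_H$, we get

$$|\xi_i|\le Cs_n. \tag{6}$$

Also $\mathbb EV_1^2\le\phi_n=o(\phi_n/h_H)$, so the term $\theta_nV_1$ does not affect the limit of $(h_H/\phi_n)\,\mathbb E(U_1-\theta_nV_1)^2$. Consequently

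$$\mathbb ET_n^2\to\frac{\beta_2f(x,y)\int H'^2}{\beta_1^2S^2}=\sigma^2,\qquad \mathbb ET_n^4\le3(\mathbb ET_n^2)^2+Cs_n^2\,\mathbb ET_n^2=O(1).$$

By (3), the difference in the last assertion equals $T_n\eta_n$, where $\eta_n=-1$ on $A_n$ and $\eta_n=D_n^{-1}-1$ on $A_n^c$. On both events, $|\eta_n|\le\min(1,2|D_n-1|)$. As $0\le V_1\le1$, it follows that

$$\mathbb E\eta_n^4\le4\operatorname{Var}D_n\le\frac4{n\nu_n}\to0.$$

The Cauchy–Schwarz inequality now gives $\mathbb E(T_n\eta_n)^2\to0$. $\square$

**Proof of Lemma 3.3.** The event $A_n$ is contained in $A_n'=\{\sum_{i\ge2}V_i<n\nu_n/2\}$, which is independent of $(X_1,Y_1)$. On $[0,1]$ we have $e^{-u}\le1-5u/8$, so $\mathbb Ee^{-V_1}\le e^{-5\nu_n/8}$. Markov's inequality gives

$$\mathbb P(A_n')\le e^{n\nu_n/2-5(n-1)\nu_n/8}\le e^{1-n\nu_n/8}.$$

By (1), $\widehat h^2\le\sum_i\rho_i^2\mathbf 1\{X_i\in B(x,h_K)\}$. Symmetry and independence then yield

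$$\mathbb E[\widehat h^2\mathbf 1_{A_n}]\le n\,\mathbb E\big[\rho_1^2\mathbf 1\{X_1\in B(x,h_K)\}\big]\,\mathbb P(A_n')=Nm_n\,\mathbb P(A_n').\qquad\square$$

### 3.2 Asymptotic normality

The same sum gives the limit law of the uncapped estimator, without (A7).

**Theorem 3.2.** *Assume (A1)–(A6) and $f(x,y)>0$. Then*

$$\Big(\frac{nh_H\phi_x(h_K)}{\sigma^2}\Big)^{1/2}(\widehat h-\theta_n)\xrightarrow{\mathscr D}\mathscr N(0,1).$$

*The centring $\theta_n$ may be replaced by $h+B_n$ if $b_n=O(s_n)$, and by $h$ if $b_n=o(s_n)$.*

**Proof.** The summands of $T_n$ are independent, centred and bounded by $Cs_n\to0$, by (6). Their variances add up to $\sigma^2+o(1)$. Lindeberg's theorem [2] therefore gives $T_n\xrightarrow{\mathscr D}\mathscr N(0,\sigma^2)$. Since $\mathbb P(A_n)\to0$, Lemma 3.2 shows that $s_n^{-1}(\widehat h-\theta_n)-T_n\to0$ in probability. The changes of centring follow from Lemma 3.1. $\square$

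The bandwidth condition $b_n\sqrt N\to0$ of Corollary 3.8 in [1] implies $b_n=o(s_n)$. That corollary is thus recovered, with the corrected variance.

## 4 Remarks and commentary

**1. Condition (A7) is necessary up to its constant.** Assume (A1)–(A5) and $\phi_n\to0$. When $X_i$ is the only covariate in $B(x,h_K)$, we have $\widehat h=\rho_i$. Hence

$$\mathbb E\widehat h^2\ge Nm_n(1-\phi_n)^{n-1}=Nm_n\,e^{-N(1+o(1))}. \tag{7}$$

So even a bounded mean squared error forces $\limsup N^{-1}\log m_n\le1$. We do not determine the best constant between $\beta_1S/8$ and $1$.

The hypotheses of [1] allow $m_n=\infty$, in which case (7) makes the mean squared error infinite. Here are two such situations.

- Suppose that $H'$ has compact support and $f(x,y)>0$. Let $a=\inf\{t:H(t)=1\}$. Since $\lambda=-(\log(1-H))'$ on $(0,a)$, we have $\int_0^a\lambda=\infty$, and hence $\int_0^a\lambda^2=\infty$. For all large $n$, continuity of $f$ gives
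$$m_n\ge\frac{f(x,y)}{2h_H}\int_0^a\lambda^2=\infty.$$
This includes the Epanechnikov kernel.
- Suppose that $H'$ is Gaussian and that $Y$ is a Cauchy variable independent of $X$. Then $\lambda(t)\ge t_+$, so $m_n\ge h_H^{-4}\,\mathbb E(y-Y)_+^2=\infty$. Requiring a strictly positive kernel therefore does not save the printed theorem.

In the next two examples, $X$ is uniform on $(-1,1)$, $x=y=0$, $K(t)=1-t$ on $[0,1)$, $H$ is logistic, and $f_0$ is the standard normal density. In particular, (A7) holds.

**2. Separate smoothness in the two variables is not enough.** Take $f(0,\cdot)=f_0$ and, for $z\ne0$,

$$f(z,u)=f_0(u)+|z|\,\chi(u/|z|),$$

where $\chi$ is small, smooth, supported in $(1,2)$ and of integral zero. Then $f$ and $F$ are jointly Lipschitz and smooth in $u$. Their values and second $u$-derivatives at $u=0$ do not depend on $z$. So the literal smoothness conditions of [1] hold, and $B_n=O(h_H^2)$.

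With $h_K=h_H=n^{-1/5}$, the perturbation changes $\nu_n/\phi_n$ by $O(h_K^2)$ and changes $\mathbb EU_1/\phi_n$ by

$$h_K\int_1^2\chi(u)\Big(\int_0^1K(v)\,v^2H'(uv)\,dv\Big)du.$$

The inner integral is strictly decreasing in $u$, so $\chi$ can be chosen to make $\theta_n-h\sim ch_K$ with $c\ne0$. Our proof uses (A6) only to expand $\theta_n$, so (4) still holds and the mean squared error is asymptotic to $c^2h_K^2$. The right side of (2), however, is $o(h_K^2)$.

**3. Centring at $h+B_n$ needs a bandwidth restriction.** Theorem 3.2 of [1] uses this centring with no such restriction. Take $f(z,\cdot)=(1-z^2)f_0+z^2f_1$, where $f_1$ is a centred normal density of variance $2$. Let $h_K=n^{-1/10}$ and $h_H=n^{-1/5}$. Then $q(z,0)=z^2(f_1(0)-f_0(0))$, and the decomposition in the proof of Lemma 3.1 shows that $\theta_n-h-B_n$ has exact order $h_K^2=n^{-1/5}$. This dominates $s_n=n^{-7/20}$, so by our Theorem 3.2 the normalized error centred at $h+B_n$ diverges.

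## References

[1] N. Belkhir, A. Rabhi and S. Soltani, Exact asymptotic errors of the hazard conditional rate kernel. Journal of Statistics Applications & Probability Letters (2015), doi:10.12785/jsapl/020303.

[2] P. Billingsley, Probability and Measure, 3rd ed. Wiley, New York, 1995.

[3] W. G. Cochran, Sampling Techniques, 3rd ed. Wiley, New York, 1977.

[4] G. Collomb, Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé. C. R. Acad. Sci. Paris **285**, 289–292 (1977).

[5] P. Doukhan and G. Lang, Evaluation for moments of a ratio with application to regression estimation. Bernoulli **15**(4), 1259–1286 (2009).

[6] F. Ferraty, A. Mas and P. Vieu, Nonparametric regression on functional data: inference and practical aspects. Australian and New Zealand Journal of Statistics **49** (2007); arXiv:math/0603084.

[7] F. Ferraty, A. Rabhi and P. Vieu, Estimation non paramétrique de la fonction de hasard avec variable explicative fonctionnelle. Rev. Roumaine Math. Pures Appl., 1–18 (2008).

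[8] T. Merouan, B. Mechab and I. Massim, Quadratic error of the conditional hazard function in the local linear estimation for functional data. Afrika Statistika **13**(3), 1759–1777 (2018).

[9] T. Moriyama and Y. Maesono, A new kernel estimator of hazard ratio and its asymptotic mean squared error. arXiv:1611.08049 (2016).

[10] A. Rabhi, S. Benaissa, E. H. Hamel and B. Mechab, Mean square error of the estimator of the conditional hazard function. Applicationes Mathematicae **40**, 405–420 (2013).

[11] G. S. Watson and M. R. Leadbetter, Hazard analysis II. Sankhyā Series A **26**, 101–116 (1964).
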